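# Release First, Predict Later: Private Quantiles with Deferred Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing learning-augmented private algorithms need their prediction before they see the data, so every new prediction costs new privacy budget. We show that for quantiles the prediction can wait. The same holds for any $m$ statistics on a grid of $b$ values, with error measured coordinatewise by inverse sensitivity.

For $\varepsilon,\gamma\le 1$ we give a single $\varepsilon$-differentially private release that can be decoded with any prior chosen independently of its randomness. With probability $0.99$ the error is at most $(1+\gamma)U/\varepsilon+O(m\log\log b/(\gamma^2\varepsilon))$, where $U$ is the log-loss of the prior. The coefficient $1/\varepsilon$ is optimal even for algorithms that see the prior, and an additive $m\log\log b/\varepsilon$ is unavoidable for those that do not.

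If the quantile is also chosen after the release, error $\alpha(U)$ is attainable, up to constants and an additive polylogarithmic term, whenever $\sum_{u\le\log_2 b}1/\alpha(u)=O(\varepsilon)$. For large enough datasets and grids this condition is necessary. Finally, deferral fails for Tukey depth in the plane, where even a two-point prior leaves worst-case error $\Omega(\log b/\varepsilon)$.

## 1 Introduction

Under pure differential privacy (DP), releasing a quantile from a grid of $b$ values has worst-case rank error of order $\frac1\varepsilon\log b$. External information can remove most of this cost. Khodak et al. (2023) showed that a prior $\mu$ lets one replace $\log b$ by a log-loss $U_{\mathbf x}(\mu)$, which is small when $\mu$ puts mass near the right answer. They also showed how to make priors robust and how to learn them from public data or past releases.

All of this requires the curator to hold the prediction at the time of release. Often someone else holds it. A statistical agency publishes once, and its readers each have their own models and their own confidential records. Some of the most useful information, such as next year's data, does not exist yet. Running a mechanism again for each reader would exhaust the privacy budget.

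We therefore ask whether a prediction can be *deferred*, that is, applied only in post-processing. At first sight it cannot. Predictions matter most when there are fewer than $\frac1\varepsilon\log b$ records, and then a prediction-free algorithm has no useful estimate to publish. However, a release need not be an estimate. It can be a private checksum that becomes an estimate once it is combined with a prior. Using this idea we obtain the following results, for $\varepsilon\le1$ and add/remove neighbors:

1. **One release serves every prior.** For quantiles, and for any sensitivity-one loss with minimum zero whose sublevel sets are boxes in $[b]^m$, an analyst gets error $\frac{1+\gamma}\varepsilon U_{\mathbf x}(\mu)+O\big(\frac{m\log\log b}{\gamma^2\varepsilon}\big)$ at constant confidence (Theorem 3.3). The prior may be any joint distribution that is independent of the release's randomness.
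2. **Both terms are necessary.** For the median, post-processing this release matches every $\varepsilon$-DP mechanism, in worst-case error given the true answer, up to a factor $1+\gamma$ and the additive term (Corollary 4.1). Every deferred scheme pays $\Omega(m\log\log b/\varepsilon)$ for coordinatewise medians (Theorem 4.2).
3. **The quantile can be deferred too, at a price.** Up to constants and an additive polylogarithmic term, error $\alpha(U)$ for all quantiles is attainable if $\sum_u1/\alpha(u)=O(\varepsilon)$ (Theorem 3.4). For large datasets and grids it is attainable only then (Theorem 4.3).
4. **Boxes cannot be replaced by convex sets.** For Tukey depth in the plane, a deferred two-point prior improves worst-case error by at most a constant factor (Theorem 4.4).

In the public-private and sequential settings of Khodak et al., this means that the side data can stay with the analyst and that later releases can be used to decode earlier ones.

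## 2 Related work

Private algorithms have been augmented with priors (Khodak et al., 2023), public samples (Alon et al., 2019; Bie et al., 2022), and predicted workloads (Mundra et al., 2026). In each case the external information is an input to the mechanism. Without predictions, multiple quantiles were studied by Gillenwater et al. (2021), Kaplan et al. (2022), and Imola et al. (2025). The last of these obtains error $O((\log b+\log^2m)/\varepsilon)$ for $m$ well-separated quantiles.

Our model is closest to *universal optimality*. For one count, every consumer can post-process the geometric mechanism into an optimal mechanism of their own (Ghosh et al., 2009; Gupte & Sundararajan, 2010). Brenner & Nissim (2010) showed that this exact property is essentially limited to counts, and they suggested looking for approximate versions. A recent preprint (arXiv:2612.08562) studies the price of universality for a single finite private state. We give an approximate version for the median. Our benchmark is rank error and our release depends on more than the true answer, so we work outside the model of Brenner and Nissim.

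Several of our tools have known origins:

- Hashing for a decoder with side information goes back to Slepian & Wolf (1973). Juba et al. (2011) and Braverman & Rao (2011) treat senders who do not know the receiver's prior.
- Privately choosing a scale and then a stable interval is the recursive step of Beimel et al. (2013) and Bun et al. (2015). It builds on the stability arguments of Dwork & Lei (2009).
- Slicing data at noisy ranks appears in Bun et al. (2015), Cohen et al. (2023), and Imola et al. (2025). We prove the pure-DP form that we need.
- Theorem 4.2 combines the random-prefix construction of Bun et al. with an information argument in the style of Feldman & Xiao (2014). Theorem 4.4 uses the Fourier method of Kaufman (1968) for projections.

## 3 Deferring a prediction

Datasets are finite multisets, and two are neighbors if they differ by adding or removing one record. An algorithm $\mathcal A$ is **$\varepsilon$-DP** if $\Pr\{\mathcal A(\mathbf x)\in E\}\le e^\varepsilon\Pr\{\mathcal A(\mathbf x')\in E\}$ for all neighbors $\mathbf x,\mathbf x'$ and events $E$. Throughout, $\varepsilon\in(0,1]$, logarithms are natural, and $b=2^L$ with $L\ge1$. We identify $[b]=\{0,\dots,b-1\}$ with the $L$-bit strings in lexicographic order.

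### 3.1 Problem formulation

**Definition 3.1.** An **$\varepsilon$-DP deferred scheme** consists of an $\varepsilon$-DP algorithm $\mathrm{Rel}$, which sees only the dataset, and a decoder, which sees only the release and a prior $\mu$.

Our accuracy guarantees hold for each fixed dataset and prior. They therefore also hold for a random prior that is independent of the coins of $\mathrm{Rel}$. Any number of analysts may decode at no further privacy cost.

**Definition 3.2.** A function $\ell(\mathbf x,o)\ge0$ of a dataset and an outcome $o\in[b]^m$ is a **box loss** if

1. $|\ell(\mathbf x,o)-\ell(\mathbf x',o)|\le1$ for all neighbors $\mathbf x,\mathbf x'$ and all $o$;
2. $\min_o\ell(\mathbf x,o)=0$ for all $\mathbf x$;
3. each sublevel set $G_t=\{o:\ell(\mathbf x,o)\le t\}$ with $t\ge0$ is a product of intervals.

The main example is the rank error of a $q$-quantile of $n$ records in $[b]$:
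$$\mathrm{Gap}_q(\mathbf x,o)=\max\big\{0,\ |\{i:\mathbf x_i<o\}|-qn,\ qn-|\{i:\mathbf x_i\le o\}|\big\}.$$
For the median, even $2\,\mathrm{Gap}_{1/2}$ is a box loss.

More generally, every statistic $f$ with values in $[b]^m$ has a box loss. Let $\ell(\mathbf x,o)$ be the least $t$ such that $o$ lies in the bounding box of $\{f(\mathbf x'):\mathrm{dist}(\mathbf x,\mathbf x')\le t\}$, truncated at a large constant if it can be infinite. This is a coordinatewise form of inverse sensitivity (Asi & Duchi, 2020).

We measure the quality of a prediction by
$$U_{\mathbf x}(\mu)=-\log\Psi_{\mathbf x}(\mu),\qquad\Psi_{\mathbf x}(\mu)=\sum_o\mu(o)e^{-\varepsilon\ell(\mathbf x,o)},$$
and write $U^{(q)}_{\mathbf x}$ when $\ell=\mathrm{Gap}_q$.

Khodak et al. use the quantity $U'$ obtained by putting $\varepsilon/2$ in the exponent. They show that the exponential mechanism (McSherry & Talwar, 2007) with base measure $\mu$ has error at most $\frac2\varepsilon(U'+\log\frac1\beta)$ with probability $1-\beta$. Jensen's inequality gives $U\le2U'$, so a leading term of $U/\varepsilon$ is never worse than theirs. Both $U$ and $U'$ are at most $\log\frac1{\mu(G_0)}$, and in terms of that measure $U/\varepsilon$ is better by a factor of two.

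### 3.2 Warm-up: A stable median

Suppose the dataset is $n$ copies of an unknown $y\in[b]$. A private algorithm can reliably convey about $\varepsilon n$ nats about $y$, which may be far too few to name it. Suppose it spends them on a random hash of $y$. An analyst with $e^U$ candidates can then discard the wrong ones once $\varepsilon n$ is somewhat larger than $U$. The curator would have needed just as many records if given the list.

Real data raise three difficulties.

First, the median may move whenever a record is added, so its hash is unstable. We hash a dyadic cell around it instead. Only the *size* of the cell is published, and choosing among $L+1$ sizes costs $O(\log L/\varepsilon)$.

Second, the right cell depends on $U$, which the curator does not know. We use a nested sequence of cells and give each a fresh block of hash bits. A candidate with loss $t$ passes the checks of all cells containing $G_t$. Weighting candidates by the checks they pass lets the analyst stand in for the weights $e^{-\varepsilon\ell}$ without seeing the data.

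Third, the blocks must share one privacy budget. We release them jointly, with penalties governed by a single scalar. The penalties then all move in the same direction between neighbors, which also saves the usual factor of two in the exponential mechanism.

### 3.3 Releasing statistics chosen in advance

These ideas give our main result.

**Theorem 3.3** (cf. Appendix A.1). *Let $\ell$ be a box loss on $[b]^m$, let $\beta,\gamma\in(0,1]$, and put $\Lambda=m\log(L+1)+\log\frac3\beta$. There is an $\varepsilon$-DP deferred scheme whose decoder returns a point $\hat o$ and a number $\hat t$ such that, for every dataset $\mathbf x$ and prior $\mu$, with probability at least $1-\beta$,*
$$\ell(\mathbf x,\hat o)\le\hat t\le\frac{1+\gamma}\varepsilon\min\{U_{\mathbf x}(\mu),\,m\log b\}+\frac{500\Lambda}{\gamma^2\varepsilon}.$$

The minimum makes the scheme robust to bad priors, and the certificate $\hat t$ tells each analyst how accurate their answer is. The prior need not be a product, so an analyst can exploit dependence between the statistics.

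Given a zero of the loss, the curator needs $O(mL)$ loss evaluations and polynomially many arithmetic operations. Decoding is also polynomial when $\mu$ is given as a mixture of uniform distributions on dyadic cells, such as a list or a dyadic histogram. We have not optimized the constant $500$.

### 3.4 Releasing all quantiles

Now let the decoder also receive $q$, which the curator does not know. A **profile** is a nondecreasing function $\alpha:\{1,\dots,L\}\to[1/\varepsilon,\infty)$. We evaluate it at other arguments by rounding up and clipping to $[1,L]$.

**Theorem 3.4** (cf. Appendix A.2). *Let $N\ge2$ and $\beta\in(0,1]$, and let $\alpha$ be a profile with $\sum_{u=1}^L1/\alpha(u)\le\varepsilon$. There is an $\varepsilon$-DP deferred scheme such that, for every dataset of at most $N$ records in $[b]$, every $q\in(0,1)$, and every prior $\mu$, with probability at least $1-\beta$,*
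$$\mathrm{Gap}_q(\mathbf x,\hat o)=O\Big(\alpha\big(U^{(q)}_{\mathbf x}(\mu)\big)+\frac{\log N\log(N/\beta)+\log L}\varepsilon\Big).$$

Two valid profiles are $\alpha(u)=u(1+\log L)/\varepsilon$ and $\alpha(u)=4u\log^2(1+u)/\varepsilon$.

Replacing $\beta$ by $\beta/m$ covers any $m$ quantiles at once. Each is charged only for its own prior, and $m$ enters only through an additive $\frac1\varepsilon\log N\log m$. In the bound of Khodak et al., the prediction error is multiplied by $e^{\Theta(\sqrt{\log m})}$. Our $\log^2N$ term comes from continual counting, a task for which it is optimal (Bairaktari et al., 2026; Harrison & Leeman, 2026).

## 4 Utility and limits of deferred predictions

### 4.1 Competing with every private median

Let $M$ be any $\varepsilon$-DP mechanism with outputs in $[b]$, possibly designed around a prediction. Let $e_M(y)$ be the least $t\in[0,\infty]$ such that $\Pr\{\mathrm{Gap}_{1/2}(\mathbf x,M(\mathbf x))\le t\}\ge\frac12$ for all datasets $\mathbf x$ that have $y$ as a median.

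**Corollary 4.1** (of Thm. 3.3; cf. Appendix B.1). *Run the release of Theorem 3.3 with $\ell=2\,\mathrm{Gap}_{1/2}$. For every $\varepsilon$-DP mechanism $M$ there is a prior $\mu_M$ such that, for every $\mathbf x$ and every median $y$ of $\mathbf x$, decoding with $\mu_M$ gives, with probability at least $1-\beta$,*
$$\mathrm{Gap}_{1/2}(\mathbf x,\hat o)\le(1+\gamma)\,e_M(y)+O\Big(\frac{\Lambda}{\gamma^2\varepsilon}\Big).$$
*Moreover, every set of $R$ values contains a $y$ with $2e_M(y)\ge\frac1\varepsilon\log\frac R2-1$.*

The uniform prior on such a set has $U\le\log R$ whenever the set contains a median. So the coefficient $1/\varepsilon$ in Theorem 3.3 cannot be lowered, even if the curator is given the prior.

### 4.2 The cost of deferring the prior

Call a prior **two-point** for $\mathbf x$ if it is uniform on two outcomes, at least one of which has loss zero. A curator who holds such a prior gets error $O(1/\varepsilon)$ for any sensitivity-one loss. An analyst who brings it later does not.

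**Theorem 4.2** (cf. Appendix B.2). *Let the records lie in $[b]^m$, and let $\ell$ be the maximum over coordinates of $2\,\mathrm{Gap}_{1/2}$. Suppose an $\varepsilon$-DP deferred scheme has loss at most $t$ with probability at least $\frac34$ for every dataset and two-point prior. Then $t\ge\frac{m\lfloor\log_2L\rfloor}{32\varepsilon}-2$.*

### 4.3 The cost of deferring the quantile

When $q$ is fixed, the same hash bits serve analysts with good priors and analysts with poor ones. When $q$ is unknown, these analysts compete for the budget.

**Theorem 4.3** (cf. Appendix B.3). *Let $\min\{N,\sqrt b\}\ge L/\varepsilon$ and let $\alpha$ be a profile. Consider an $\varepsilon$-DP deferred scheme whose release does not depend on $q$. Suppose that for all $q$ and all $u\le L$ it has $\mathrm{Gap}_q\le\alpha(u)$ with probability at least $\frac34$ whenever $|\mathbf x|\le N$ and $U^{(q)}_{\mathbf x}(\mu)\le u$. Then $\sum_{u=1}^L1/\alpha(u)=O(\varepsilon)$.*

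In this regime, a guarantee of the form $(DU+\sqrt L)/\varepsilon$ with $D\ge1$ forces $D=\Omega(\log\log b)$. Theorem 3.4 matches this when $\log^2N=O(\sqrt L)$.

### 4.4 Beyond boxes

The Tukey depth of a point in the plane is the least number of records in a closed halfplane containing it. For $n$ records in $[b]^2$, let $\ell_{\mathrm T}(\mathbf x,o)$ be $\max\{0,n/4-\mathrm{depth}(o)\}$ minus its minimum over $o\in[b]^2$. This loss has the first two properties in Definition 3.2, and its sublevel sets are the grid points of convex sets.

**Theorem 4.4** (cf. Appendix B.4). *Suppose an $\varepsilon$-DP deferred scheme has $\ell_{\mathrm T}\le t$ with probability at least $\frac34$ for every dataset and two-point prior. Then $t\ge\frac{\log b-20}{16\varepsilon}-1$.*

The exponential mechanism attains $O(\log b/\varepsilon)$ with no prediction at all.

## 5 Applications

### 5.1 Using data that the curator never sees

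An analyst can fit a prior to their own data, for example by the censored regression of Khodak et al., and decode with it. Even a bare guess is enough.

**Corollary 5.1** (of Thm. 3.3; cf. Appendix C). *Take $\ell=\mathrm{Gap}_q$. Given only a guess $g\in[b]$ at an unknown distance $R$ from a true $q$-quantile, an analyst obtains, with probability at least $1-\beta$,*
$$\mathrm{Gap}_q(\mathbf x,\hat o)\le(1+\gamma)\min_{t\ge0}\Big(t+\frac1\varepsilon\log\Big(1+\frac R{|G_t|}\Big)\Big)+O\Big(\frac\Lambda{\gamma^2\varepsilon}\Big).$$

### 5.2 Setting priors in hindsight

Suppose that datasets $\mathbf x_1,\dots,\mathbf x_T$ on disjoint individuals are released independently using Theorem 3.3. The whole sequence is $\varepsilon$-DP. Given the data, each release is independent of the others, so the prior for one day can be any function of the releases of all other days. A model trained on later days can therefore be applied to the first day, even after the raw data have been deleted.

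## 6 Conclusion

For box losses on a grid, a prediction is as useful after a pure-DP release as before it, up to a factor $1+\gamma$ in the log-loss bound and an unavoidable $\log\log b$ term per statistic. Deferring the choice of quantile imposes a summability condition, and for general convex losses deferral can fail. Open questions include characterizing the losses that allow deferral, finding the best dependence on $\gamma$, and reducing the constants to practical values.

## A Section 3 details

### A.1 Statistics chosen in advance

**Cells.** For $a\in\{0,\dots,L\}^m$, an *$a$-cell* is the box obtained by fixing the first $a_k$ bits of coordinate $k$, for every $k$. The *core* of a dyadic interval consists of its two middle elements, or of its only element if it is a singleton. The core of a cell is the product of the cores of its sides. We use two facts.

- **(C1)** The smallest cell containing a nonempty box $G$ has its core inside $G$. Indeed, an interval that is not a singleton meets both halves of the smallest dyadic interval containing it.
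- **(C2)** A cell that contains the core of a cell $v$ contains $v$.

For a cell $v$, let
$$s_{\mathbf x}(v)=\min_{o\notin v}\ell(\mathbf x,o),\qquad c_{\mathbf x}(v)=\max_{o\in\mathrm{core}(v)}\ell(\mathbf x,o).$$
Both have sensitivity one, except that $s_{\mathbf x}([b]^m)=\infty$ for all $\mathbf x$. Let $y=y(\mathbf x)$ be the lexicographically first zero of $\ell(\mathbf x,\cdot)$. Every cell that misses $y$ has $s_{\mathbf x}(v)=0$.

**Parameters.** Set $\eta=\gamma/5$, $A=8\Lambda/\eta^2$, and $\varepsilon'=(1-\eta)\varepsilon$. Let $t_0=0$ and $t_{i+1}=(1+\eta)t_i+A/\varepsilon$. For $i\ge1$ define
$$\Delta_i=t_{i+1}-t_i=\frac A\varepsilon(1+\eta)^i,\qquad\theta_i=t_i+\frac{\Delta_i}2,\qquad\varepsilon_i=\frac{8\Lambda}{\Delta_i},\qquad B_i=\Big\lfloor\frac{\varepsilon't_i-2\Lambda}{\log2}\Big\rfloor,$$
and let $B_0=0$. The $B_i$ are increasing, and $\sum_{i\ge1}\varepsilon_i=\eta\varepsilon$.

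Let $K$ be the least index with $\varepsilon't_K\ge m\log b+6\Lambda$. Since $\varepsilon't_i\ge7i\Lambda$, we have $K\le mL\le(L+1)^m$. Hence
$$Ke^{-\Lambda}\le\beta/3\qquad\text{and}\qquad e^\Lambda\ge6.\tag{1}$$

**Algorithm 1 (release).**

1. For $i=1,\dots,K$, independently draw $a^{(i)}\in\{0,\dots,L\}^m$ with probability proportional to $e^{-\varepsilon_ig_i(\mathbf x,a)/2}$, where
$$g_i(\mathbf x,a)=\min\Big\{\theta_i,\ \min_{a\text{-cells }v}\max\{0,\ \theta_i-s_{\mathbf x}(v),\ c_{\mathbf x}(v)-\theta_i\}\Big\}.$$
Let $v_i$ be the $a^{(i)}$-cell containing $y$.
2. Draw independent uniform matrices $H_i\in\mathbb F_2^{(B_i-B_{i-1})\times mL}$. Let $h_i(o)=H_i\pi_i(o)$, where $\pi_i$ keeps the bits that determine the $a^{(i)}$-cell of $o$ and sets the others to zero.
3. Let $D(\mathbf x)=\max_i\,(t_i-s_{\mathbf x}(v_i))_+$ and $d_i(\mathbf x)=(t_i-1-D(\mathbf x))_+$. Draw $z=(z_1,\dots,z_K)$, with $z_i\in\mathbb F_2^{B_i-B_{i-1}}$, with probability proportional to $e^{-\varepsilon'p_{\mathbf x}(z)}$, where
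$$p_{\mathbf x}(z)=\max_i\ d_i(\mathbf x)\,\mathbf 1\{z_i\ne h_i(y)\}.$$
4. Publish $(a^{(i)},H_i,z_i)_{i\le K}$.

This algorithm depends on $\mathbf x$ only through the function $\ell(\mathbf x,\cdot)$.

**Algorithm 2 (decoder).**

1. Let $\nu$ be the average of $\mu$ and the uniform distribution. Define
$$w_i(o)=\sum_{j=1}^i2^{B_i-B_{j-1}}\,\mathbf 1\{h_k(o)=z_k\text{ for all }j\le k\le i\},\qquad W_i=\sum_o\nu(o)w_i(o).$$
2. Find the least $i\le K$ with $W_i\ge e^{2\Lambda}$. If there is none, return any point and $\hat t=\infty$.
3. Draw $o$ with probability $\nu(o)w_i(o)/W_i$. Return a core point $\hat o$ of its $a^{(i)}$-cell, together with $\hat t=t_{i+1}$.

**Lemma A.1.** *Algorithm 1 is $\varepsilon$-DP.*

*Proof.* Each $g_i$ has sensitivity one, so step 1 is $\eta\varepsilon$-DP. Fix its outcome and the matrices. The value $s_{\mathbf x}(v_i)$ is the maximum of $s_{\mathbf x}$ over all $a^{(i)}$-cells, so $D$ has sensitivity one.

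Take neighbors $\mathbf x,\mathbf x'$, named so that $D(\mathbf x)\le D(\mathbf x')$, and let $v_i$ be the cells for $\mathbf x$. Then $d_i(\mathbf x)-1\le d_i(\mathbf x')\le d_i(\mathbf x)$ for all $i$.

- If $d_i(\mathbf x)=0$, then block $i$ affects neither penalty.
- If $d_i(\mathbf x)>0$, then $s_{\mathbf x}(v_i)\ge t_i-D(\mathbf x)>1$. So $s_{\mathbf x'}(v_i)>0$, which gives $y(\mathbf x')\in v_i$ and $h_i(y(\mathbf x'))=h_i(y(\mathbf x))$.

Therefore $p_{\mathbf x}-1\le p_{\mathbf x'}\le p_{\mathbf x}$ pointwise. Passing from $\mathbf x$ to $\mathbf x'$ multiplies every weight, and hence the normalizer, by a factor in $[1,e^{\varepsilon'}]$. Step 3 is thus $\varepsilon'$-DP, and composition finishes the proof. ∎

Call the outcome of step 1 *good* if, for all $i\le K$,
$$s_{\mathbf x}(v_i)>t_i\qquad\text{and}\qquad c_{\mathbf x}(v_i)<t_{i+1}.\tag{2}$$
In that case $G_{t_i}\subseteq v_i$ and $\mathrm{core}(v_i)\subseteq G_{t_{i+1}}$. By (C2), $v_1\subseteq\dots\subseteq v_K$.

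**Lemma A.2.** *Step 1 is good with probability at least $1-\beta/3$. Given a good outcome and any matrices, $z_i=h_i(y)$ for all $i$ with probability at least $1-\beta/3$.*

*Proof.* Applying (C1) to $G_{\theta_i}$ shows that some $a$ has $g_i(\mathbf x,a)=0$. Hence
$$\Pr\{g_i(\mathbf x,a^{(i)})\ge\Delta_i/2\}\le(L+1)^me^{-\varepsilon_i\Delta_i/4}\le e^{-\Lambda}.$$
If $g_i(\mathbf x,a^{(i)})<\Delta_i/2$, then some $a^{(i)}$-cell satisfies both inequalities in (2). That cell has $s_{\mathbf x}>0$, so it is $v_i$. A union bound and (1) give the first claim.

For a good outcome, $D(\mathbf x)=0$ and $d_i(\mathbf x)=t_i-1$. The correct string has weight one. Fewer than $2^{B_i}$ strings have block $i$ as their last wrong block, and each of them has weight $e^{-\varepsilon'(t_i-1)}$. So the wrong strings have total weight at most $Ke^{1-2\Lambda}\le\beta/3$. ∎

**Lemma A.3.** *Fix a good outcome of step 1, and run the decoder with $z_i=h_i(y)$ for all $i$.*

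1. *The probability that it stops at some $i$ and draws $o\notin v_i$ is at most $\beta/3$.*
2. *For all matrices and all $i\le K$, we have $W_i\ge2^{B_i}\Psi_{\mathbf x}(\nu)-1$.*

*Proof.* For the first claim, let $o\notin v_i$. The cells are nested, so $\pi_k(o)\ne\pi_k(y)$ for all $k\le i$. Thus $o$ passes checks $j,\dots,i$ with probability exactly $2^{-(B_i-B_{j-1})}$ over the matrices, and $\mathbb E\,w_i(o)=i$. The probability in question is therefore at most
$$\sum_{i\le K}e^{-2\Lambda}\,\mathbb E\sum_{o\notin v_i}\nu(o)w_i(o)\le K^2e^{-2\Lambda}\le\beta/3.$$

For the second claim, it suffices to show that $w_i(o)\ge2^{B_i}e^{-\varepsilon\ell(\mathbf x,o)}-1$ for every $o$. Note that $2^{B_k}\le e^{\varepsilon t_k}$ for all $k\ge0$. If $\ell(\mathbf x,o)>t_i$, the right side is negative.

Otherwise let $j\ge1$ be the least index with $\ell(\mathbf x,o)\le t_j$. Then $j\le i$ and $t_{j-1}\le\ell(\mathbf x,o)$. The point $o$ lies in $v_j,\dots,v_i$, so it passes those checks. Hence $w_i(o)\ge2^{B_i-B_{j-1}}\ge2^{B_i}e^{-\varepsilon\ell(\mathbf x,o)}$. ∎

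*Proof of Theorem 3.3.* Privacy is Lemma A.1. By Lemmas A.2 and A.3, with probability at least $1-\beta$ step 1 is good, $z$ is correct, and the decoder does not draw outside $v_i$ at its stopping index $i$. Assume this event.

Let $U^*=\min\{U_{\mathbf x}(\mu),m\log b\}$, so that $\Psi_{\mathbf x}(\nu)\ge e^{-U^*}/2$. Let $i^*\le K$ be the least index with $\varepsilon't_{i^*}\ge U^*+6\Lambda$. By Lemma A.3 and (1),
$$W_{i^*}\ge\tfrac14e^{4\Lambda}-1\ge e^{2\Lambda}.$$
So the decoder stops at some $i\le i^*$ and returns a core point of $v_i$. By (2), $\ell(\mathbf x,\hat o)\le\hat t\le t_{i^*+1}$. Finally,
$$t_{i^*+1}=(1+\eta)^2t_{i^*-1}+\frac{(2+\eta)A}\varepsilon\le\frac{(1+\eta)^2}{1-\eta}\cdot\frac{U^*+6\Lambda}\varepsilon+\frac{440\Lambda}{\gamma^2\varepsilon},$$
and $(1+\eta)^2/(1-\eta)\le1+5\eta=1+\gamma$. ∎

**Running time.** A box loss satisfies $\ell(\mathbf x,o)=\max_k\ell_k(o_k)$, where $\ell_k(u)$ is the loss of $y$ with coordinate $k$ replaced by $u$. Only cells containing $y$ affect $g_i$. So $g_i$ is a maximum of per-coordinate terms, and these are determined by $O(mL)$ loss evaluations. One samples $a^{(i)}$ by first drawing the value of this maximum, since the sizes of its sublevel sets are products. One samples $z$ by first drawing its last wrong block.

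In the decoder, the cells and the solution sets of the checks are affine over $\mathbb F_2$. For a mixture of uniform distributions on cells, Gaussian elimination therefore computes $W_i$ and samples $o$.

### A.2 All quantiles

We first attach approximate ranks to the records. Let $\lambda\in\mathbb Z_{\ge0}^N$ have sum $n=|\mathbf x|$. Write $\mathbf x^\lambda$ for the dataset in which the smallest $\lambda_1$ records carry label 1, the next $\lambda_2$ carry label 2, and so on. Put
$$w=\Big\lceil\frac1\varepsilon\log\frac{N^3}{\varepsilon\beta}\Big\rceil,\qquad\phi(0)=1,\qquad\phi(k)=\frac\varepsilon Ne^{\varepsilon\min\{k,w\}}\ \text{ for }k\ge1.$$
Draw $\lambda$ with probability proportional to $\Phi(\lambda)=\prod_j\phi(\lambda_j)$, and keep it secret.

**Lemma A.4.** *If $n\le N$, then $\max_j\lambda_j<2w$ with probability at least $1-\beta$. If $M$ is $\varepsilon$-DP on labelled datasets, then $\mathbf x\mapsto M(\mathbf x^\lambda)$ is $C\varepsilon$-DP on datasets of all sizes, where $C=4+2e^6$.*

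*Proof.* Suppose that $n\le N$ and some entry of $\lambda$ is at least $2w$. Then another entry is zero. Moving $w$ units from the first such large entry to the first zero entry multiplies $\Phi$ by $\phi(w)\ge N^2/\beta$. This map is at most $N^2$-to-one, which proves the first claim.

For privacy, let $\mathbf x'$ be $\mathbf x$ with one record inserted after the first $k$ in sorted order. If $\mathbf x$ is empty, every labelling of $\mathbf x'$ is a neighbor of it and we are done. So let $n\ge1$. Fix an event $E$, and set
$$T(\lambda)=\Phi(\lambda)\Pr\{M(\mathbf x^\lambda)\in E\},\qquad Q=\sum_\lambda T(\lambda).$$
Define $Q'$ in the same way for $\mathbf x'$. Call $\lambda$ a *cut* if $0<k<n$ and records $k$ and $k+1$ have different labels. Let $Q_{\rm cut}$ be the sum of $T$ over cuts.

A labelling of $\mathbf x'$ is a labelling $\lambda$ of $\mathbf x$ together with a label $j$ for the new record that keeps the labels sorted. Its term in $Q'$ is within a factor $e^{\pm\varepsilon}$ of $T(\lambda)\,\phi(\lambda_j+1)/\phi(\lambda_j)$. The ratio $\phi(\lambda_j+1)/\phi(\lambda_j)$ lies in $[1,e^\varepsilon]$ if $\lambda_j\ge1$, and it equals $\varepsilon e^\varepsilon/N$ if $\lambda_j=0$. There are two admissible labels with $\lambda_j\ge1$ if $\lambda$ is a cut, and one otherwise. Thus
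$$e^{-\varepsilon}Q\le Q'\le e^{2\varepsilon}\big((1+\varepsilon)Q+Q_{\rm cut}\big).$$

To bound $Q_{\rm cut}$, let $h=\lceil1/\varepsilon\rceil$, so that $1\le\varepsilon h\le2$. Let $j<j'$ be the labels of records $k$ and $k+1$ in a cut. Relabelling one record changes the probability of $E$ by a factor of at most $e^{2\varepsilon}$.

- **Case $\lambda_j>h$.** For each $s\in\{1,\dots,h\}$, give label $j'$ to the last $s$ records with label $j$. This multiplies $T$ by at least $e^{-3\varepsilon s}\ge e^{-6}$. The result determines $(\lambda,s)$, because the block of record $k+1$ now starts at $k-s+1$ and is preceded by label $j$. These cuts contribute at most $e^6Q/h\le e^6\varepsilon Q$.
- **Case $\lambda_j\le h$.** Give label $j'$ to all records with label $j$. This multiplies $T$ by at least $e^{-4}/\phi(\lambda_j)\ge e^{-6}N/\varepsilon$. The result and $j$ determine $\lambda$, so the map is at most $N$-to-one. These cuts also contribute at most $e^6\varepsilon Q$.

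Hence $e^{-\varepsilon}Q\le Q'\le e^{(C-1)\varepsilon}Q$. Taking $E$ to be the sure event gives the same bounds for the normalizers. Dividing proves the claim. ∎

We also use the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011). Given $N\ge2$ counts, where each record contributes one to one count, it is $\varepsilon$-DP. With probability $1-\beta$ it estimates all prefix sums to within $O(\frac1\varepsilon\log N\log\frac N\beta)$.

*Proof of Theorem 3.4.* We may assume $N\ge1/\varepsilon$, since $\mathrm{Gap}_q\le N$. Let $c=1/(3C)$. Label the data using Lemma A.4 with parameters $3c\varepsilon$ and $\beta/3$. It suffices to give a $3c\varepsilon$-DP release on labelled data.

**Noisy ranks.** Run the tree mechanism with budget $c\varepsilon$ on the label counts, and publish the prefix estimates $\tilde F_j$. The *noisy rank* of a record with label $j$ is $\tilde F_j$. Let $\tilde n$ be $\tilde F_N$ clipped to $[0,N]$. There is an integer $E=O(\frac1\varepsilon\log N\log\frac N\beta)$ such that, with probability at least $1-2\beta/3$,
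$$|\tilde n-n|\le E\quad\text{and every noisy rank is within $E$ of the true rank.}\tag{3}$$

**Windows.** Let $\Lambda'=\log(L+1)+\log\frac{9L}\beta$. For each power of two $u\in[1,L]$, set
$$\varepsilon_u=\frac{cu}{2\alpha(u)}+c\varepsilon\,\mathbf 1\{u=1\},\qquad\tau_u=2E+\Big\lceil\frac{4000(u+\Lambda')}{\varepsilon_u}\Big\rceil.$$
Since $\frac u{2\alpha(u)}\le\sum_{u/2<u'\le u}\frac1{\alpha(u')}$, we have $\sum_u\varepsilon_u\le2c\varepsilon$.

Write $\tau=\tau_u$. For each integer $0\le k\le N$ and each $o\in[b]$, consider two counts:

- the records with value below $o$ and noisy rank in $[(k+3)\tau,(k+5)\tau]$;
- the records with value above $o$ and noisy rank in $[(k-5)\tau,(k-3)\tau]$.

Let $\ell_{u,k}(o)$ be the larger count, minus the minimum of the larger count over $o$. One count is nondecreasing in $o$ and the other is nonincreasing, so the sublevel sets are intervals. With $\tilde F$ fixed, adding a labelled record raises the larger count and its minimum by amounts in $[0,1]$. So $\ell_{u,k}$ is a box loss.

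Publish the release of Theorem 3.3 for every $\ell_{u,k}$, with budget $\varepsilon_u/6$, $\gamma=1$, and failure probability $\beta/(3L)$. For each $u$, a record affects at most six values of $k$. The total budget, including the tree mechanism, is therefore at most $3c\varepsilon$.

**Decoding.** For each $u$, the analyst takes the integer $k$ nearest to $q\tilde n/\tau_u$ and decodes that release with $\mu$. Among the answers with $\hat t<\tau_u$, the analyst returns one with the smallest $\tau_u$. With probability at least $1-\beta$, (3) holds and all of these decodings satisfy Theorem 3.3. Assume this event. Then $|k\tau-qn|\le\tau$ and $E\le\tau/2$.

Suppose $\mathrm{Gap}_q(\mathbf x,o)\le\tau$. Records below $o$ have noisy rank at most $(k+\frac52)\tau$, and records above $o$ have noisy rank at least $(k-\frac52)\tau$. Both counts vanish, so $\ell_{u,k}(o)=0$. Applying this to a true quantile shows that the subtracted minimum is zero.

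Suppose instead that $\mathrm{Gap}_q(\mathbf x,o)>6\tau$. Then either all ranks in $[(k+\frac72)\tau,(k+\frac92)\tau]$ belong to records below $o$, or all ranks in $[(k-\frac92)\tau,(k-\frac72)\tau]$ belong to records above $o$. Either way $\ell_{u,k}(o)\ge\tau$. So every answer with $\hat t<\tau_u$ has $\mathrm{Gap}_q\le6\tau_u$.

Let $U^*=\min\{U^{(q)}_{\mathbf x}(\mu),\log b\}$. We claim that $\hat t<\tau_u$ whenever $U^*\le2u+\Lambda'$. In that case $\varepsilon\tau_u\ge U^*+\log2$. If $U^*<\log b$, it follows that
$$\mu\{\ell_{u,k}=0\}\ge\mu\{\mathrm{Gap}_q\le\tau_u\}\ge e^{-U^*}-e^{-\varepsilon\tau_u}\ge e^{-U^*}/2.$$
So, whether or not $U^*<\log b$, the minimum in Theorem 3.3 is at most $U^*+\log2$. This gives $\hat t\le6(4u+504\Lambda')/\varepsilon_u<\tau_u$, as claimed.

If $U^*\le\Lambda'$, apply the claim with $u=1$, where $\tau_1=O(E+\Lambda'/\varepsilon)$. Otherwise apply it with the power of two satisfying $u\le U^*<2u$. Then $\Lambda'<2u$, so $\tau_u=O(E+\alpha(u))$, and $\alpha(u)\le\alpha(U^{(q)}_{\mathbf x}(\mu))$. ∎

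## B Section 4 details

By group privacy, the law of $\mathrm{Rel}(\mathbf x)$ is within a factor $e^{\pm\varepsilon|\mathbf x|}$ of the law of $\mathrm{Rel}(\emptyset)$. Suppose a random variable $V$ determines a dataset $X$ of $n$ records, and let $S=\mathrm{Rel}(X)$. Then
$$I(V;S)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Rel}(X)\,\|\,\mathrm{Rel}(\emptyset)\big)\le\varepsilon n.\tag{4}$$

### B.1 Proof of Corollary 4.1

Let $\mu_M$ be the law of $M(\emptyset)$. If $e_M(y)$ is finite, then $k=2e_M(y)+1$ is an integer. On the dataset of $k$ copies of $y$, every other outcome has gap $k/2>e_M(y)$. So $M$ returns $y$ there with probability at least $\frac12$, and group privacy gives
$$\mu_M(y)\ge\tfrac12e^{-\varepsilon(2e_M(y)+1)}.$$
Hence $U_{\mathbf x}(\mu_M)\le\varepsilon(2e_M(y)+1)+\log2$ whenever $y$ is a median of $\mathbf x$. Applying Theorem 3.3 and dividing by two gives the first claim. The second follows because any $R$ values include one with $\mu_M(y)\le1/R$. ∎

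### B.2 Proof of Theorem 4.2

Let $r=\lfloor\log_2L\rfloor$, and let $n\le t+2$ be the least even integer above $t$. Draw $Y\in[b]^m$ and $J\in\{0,\dots,2^r-1\}^m$ uniformly and independently. Let $v$ be the $J$-cell containing $Y$. The dataset consists of $n/2$ copies of the smallest corner of $v$ and $n/2$ copies of the largest. The loss is $0$ on $v$ and $n$ elsewhere. By (4),
$$I(J;Y,S)=I(J;S\mid Y)\le\varepsilon n.$$

For a coordinate $k$ and a bit position $i$, consider the following test on $(Y,S)$. Decode with the uniform prior on $Y$ and the point obtained from $Y$ by flipping bit $i$ of coordinate $k$. Accept if the answer agrees with $Y$ in that bit. Now condition on $J$.

- If $J_k\ge i$, the test accepts whenever the answer lies in $v$. This has probability at least $\frac34$.
- If $J_k<i$, flipping that bit of $Y$ changes neither the dataset nor the prior. So the test accepts with probability exactly $\frac12$.

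Reveal the $mr$ binary digits of $J$ in order, most significant first within each coordinate. Given the earlier digits, the next one is uniform and equals $\mathbf 1\{J_k\ge i\}$ for some known $k$ and $i\in[1,L]$. The test shows that the two corresponding laws of $(Y,S)$ are at total variation distance at least $\frac14$. Each is then at distance at least $\frac18$ from their average.

By Pinsker's inequality, the digit has conditional mutual information at least $\frac1{32}$ with $(Y,S)$. The chain rule gives $mr/32\le\varepsilon n$. ∎

### B.3 Proof of Theorem 4.3

Let $H=\lfloor\log_2\min\{N,\sqrt b\}\rfloor$ and $n=2^H$. Then $H\le L/2$ and $n\ge L/(2\varepsilon)$.

Let $\mathcal K$ be the set of powers of two $k\in[2,L/4]$ with $\alpha(k)<n/4$. For $k\in\mathcal K$, let $h(k)$ be the least integer with $\alpha(k)<2^{h(k)-2}$. Then $3\le h(k)\le H$ and $2^{h(k)}\le8\alpha(k)$. Let $k_h$ be the largest $k\in\mathcal K$ with $h(k)=h$, or zero if there is none. We have $\sum_hk_h\le L/2$.

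**The dataset.** Take a complete binary tree with $n$ leaves. Give each node $v$ of height $h$ an independent uniform label $Z_v\in\{0,1\}^{k_h}$. To obtain the value of a leaf, walk to it from the root, writing at each internal node its label and then the bit of the child taken. Pad the result with zeros to length $L$. These values increase from left to right, and they form the dataset.

Let $I_v$ be the mutual information between $Z_v$ and $S$, given the labels of the proper ancestors of $v$. Let $\bar I_h$ be its average over the nodes of height $h$. The labels are independent, so conditioning on additional labels can only increase $I_v$. The chain rule in breadth-first order and (4) give $\sum_vI_v\le\varepsilon n$, that is,
$$\sum_h2^{-h}\bar I_h\le\varepsilon.\tag{5}$$

**An analyst.** Fix a node $v$ of height $h$ with $k=k_h>0$. Fix a leaf in the middle half of the leaves below $v$, let $r$ be its rank, and put $q=r/n$. An outcome with $\mathrm{Gap}_q\le\alpha(k)<2^{h-2}$ lies between the first and last leaves below $v$. It shares their common prefix, so it reveals $Z_v$.

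Let $P^+$ denote the labels above $v$, and let $P^-$ denote the labels strictly below $v$ on the path to the leaf. For $z\in\{0,1\}^k$, let $R_z=P^-$ if $z=Z_v$. Otherwise let $R_z$ be a fresh uniform string of the same length. The array $R=(R_z)_z$ is uniform and independent of $(P^+,Z_v)$.

Let $\mu$ be uniform on the $2^k$ values that the leaf would have under the labels $(P^+,z,R_z)$. This prior is a function of $(P^+,R)$, and its support contains the true value. So $U^{(q)}_{\mathbf x}(\mu)\le k$, and the decoder recovers $Z_v$ with probability at least $\frac34$. By Fano's inequality and data processing,
$$\frac k8\le\Big(\frac{3k}4-1\Big)\log2\le I(Z_v;S\mid R,P^+)\le I(Z_v,R;S\mid P^+)\le I(Z_v,P^-;S\mid P^+).$$
The last expression is the sum of $I_{v'}$ over the nodes $v'$ on the path from $v$ to the leaf.

**Summing over heights.** Half of all leaves lie in the middle half below their ancestor of height $h$. Averaging over all leaves gives $\sum_{h'\le h}\bar I_{h'}\ge k_h/16$. Multiplying by $2^{-h}$, summing over $h$, and using (5) gives $\sum_hk_h2^{-h}\le32\varepsilon$. Therefore
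$$\sum_{k\in\mathcal K}\frac k{\alpha(k)}\le8\sum_{k\in\mathcal K}k\,2^{-h(k)}\le16\sum_hk_h2^{-h}\le512\,\varepsilon.$$

It remains to account for the other powers of two $k\le L$. The term $k=1$ is at most $\varepsilon$. The terms with $k\le L/4$ and $\alpha(k)\ge n/4$ add up to at most $2L/n\le4\varepsilon$. At most two terms have $k>L/4$, and each is at most four times the term for $\max\{1,k/4\}$. Since $\alpha$ is nondecreasing,
$$\sum_{u\le L}\frac1{\alpha(u)}\le\sum_{k=2^i\le L}\frac k{\alpha(k)}=O(\varepsilon).\qquad∎$$

### B.4 Proof of Theorem 4.4

We may assume $\log b>20$. Put $b'=b/4$ and $\Delta=1/\sqrt{b'}<\frac1{16}$. Let $n=4(\lfloor t\rfloor+1)$ and $\kappa=e^{\varepsilon n}$.

**The instance.** Draw $a,c,s\in[0,1]$ and $\xi\in\{0,1\}$ uniformly and independently. The dataset has $n/4$ copies of each vertex of the parallelogram $P$ with vertices
$$\big(0,\ \lfloor b'(1+c)\rfloor\pm3\big),\qquad\big(b',\ \lfloor b'(1+c+a)\rfloor\pm3\big).$$
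The loss is $0$ on $P$ and $n/4>t$ elsewhere.

Let $T=c+as-\xi\Delta$ and $p(u)=(\lfloor b's\rfloor,\lfloor b'(1+u)\rfloor)$. The prior is uniform on $p(T)$ and $p(T+\Delta)$. One of these two points is $p(c+as)$, which lies in $P$.

Write the decoder's answer as $(b'\sigma,\,b'(1+u))$. It is a randomized function of $(S,s,T)$. If it lies in $P$, then $|u-c-a\sigma|\le4/b'$, or equivalently
$$|u-T-\xi\Delta-a(\sigma-s)|\le4\Delta^2.\tag{6}$$
We bound the probability of (6) in two cases.

**Answers with $|\sigma-s|>\Delta/4$.** Replace $S$ by an independent draw of $\mathrm{Rel}(\emptyset)$, which changes probabilities by a factor of at most $\kappa$. Fix that draw, the decoder's coins, $s$, and $\xi$. The pair $(T,a)$ has density at most one and is supported in $[-1,2]\times[0,1]$. For each $T$, (6) confines $a$ to an interval of length at most $32\Delta$. So this case contributes at most $96\kappa\Delta$.

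**Answers with $|\sigma-s|\le\Delta/4$.** Here (6) gives $|u-T-\xi\Delta|<\Delta/2$, so rounding $(u-T)/\Delta$ recovers $\xi$. We show that $\xi$ is hard to guess from $(S,s,T)$.

Let $f$ be the density of $(a,c)$ given $S$. Privacy gives $f\le\kappa^2$, and hence $\|f\|_2^2\le\kappa^2$. The density $f_s$ of $c+as$ given $(S,s)$ has Fourier transform $\hat f_s(\zeta)=\hat f(s\zeta,\zeta)$. Plancherel's theorem and the inequality $|e^{2\pi i\zeta\Delta}-1|^2\le4\pi|\zeta|\Delta$ give
$$\int_0^1\|f_s(\cdot+\Delta)-f_s\|_2^2\,ds\le4\pi\Delta\int_{\mathbb R}\int_0^1|\zeta|\,|\hat f(s\zeta,\zeta)|^2\,ds\,d\zeta\le4\pi\Delta\|f\|_2^2\le4\pi\Delta\kappa^2.$$
The second inequality is the change of variables $s\mapsto s\zeta$.

The functions $f_s$ and $f_s(\cdot+\Delta)$ are the conditional densities of $T$ for $\xi=0$ and $\xi=1$. Both are supported in $[-1,2]$. By Cauchy–Schwarz, their expected $L^1$ distance is at most $\kappa\sqrt{12\pi\Delta}$. So any guess of $\xi$ is correct with probability at most
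$$\tfrac12+\tfrac14\kappa\sqrt{12\pi\Delta}\le\tfrac12+2\kappa\sqrt\Delta.$$

**Conclusion.** Adding the two cases gives $\frac34\le\frac12+26\kappa\sqrt\Delta$. Hence $\varepsilon n\ge\frac14\log(b/4)-\log104\ge\frac14\log b-5$. The theorem follows from $n\le4t+4$. ∎

## C Section 5 details

*Proof of Corollary 5.1.* Let $\mu$ be the average, over $j=0,\dots,L$, of the uniform distributions on $[g-2^j,g+2^j]\cap[b]$. Fix $t\ge0$. Let $\psi=|G_t|$, and let $R_t\le R$ be the distance from $g$ to $G_t$.

Since $R_t+\psi\le b$, there is a least $j\le L$ with $2^j\ge R_t+\psi$. The corresponding interval contains $G_t$ and has at most $4(R+\psi)$ points. Hence
$$U_{\mathbf x}(\mu)\le\varepsilon t+\log\frac1{\mu(G_t)}\le\varepsilon t+\log\Big(1+\frac R\psi\Big)+\log\big(4(L+1)\big).$$
The prior does not depend on $t$, so Theorem 3.3 gives the claim. ∎
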